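\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\Ez}{E^{0}}
\newcommand{\ER}{E^{\mathrm{R}}}
\newcommand{\EC}{E^{\mathrm{C}}}
\newcommand{\ED}{E^{\mathrm{D}}}

\title{Global optima of persistent homology based functions\\ of large planar point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard test for topological optimization is to move $n$ points in the unit square so as to maximize the sum of the $p$-th powers of the lifetimes in their persistence diagram.
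Convergence theorems for gradient methods do not say what the global maximum is.
We determine it, to leading order as $n\to\infty$, in several cases, and the three regular tilings all appear.
In degree $0$ the triangular lattice is optimal for $0<p<2$; for $p=1$ this gives the worst-case constant of planar minimum spanning trees.
In degree $1$, the square lattice is optimal for the Vietoris-Rips filtration when $p\le 1/2$.
For the \v Cech filtration in degree $1$, the optimum is the triangular lattice when $p\le 2/3$, the square lattice when $p=5/6$, and the honeycomb when $p=1$.
In all these cases, asymptotically optimal clouds converge locally to the tiling around all but $o(n)$ of their points.
For $p=2$ and degree $1$, the supremum is $1/\pi$ for the \v Cech filtration, approached by packings of discs, and lies between $1$ and $4/\pi$ for the Vietoris-Rips filtration.
\end{abstract}

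\section{Introduction}\label{sec:intro}

Persistence diagrams are now routinely used inside loss functions, and these losses are minimized by gradient methods---see, e.g., \cite{GHO16,BG19} and the survey \cite{CILN26}.
Carri\`ere, Chazal, Glisse, Ike and Kannan \cite{CCGIK20} pointed out that such methods came with no guarantee of reaching a local or global minimum. They proved that, for definable and locally Lipschitz losses, the limit points of bounded stochastic subgradient sequences are critical.
Later work brought faster schemes and convergence rates---see, e.g., \cite{CILN26,CS26}---but these results are again about stationarity.
The first experiment of \cite{CCGIK20} shows what is missing.
There, the points of a cloud in the unit square are moved so as to maximize $\sum (d-b)^p$, where $(b,d)$ ranges over a persistence diagram and $p=2$.
This task comes from \cite{BG19} and has become a common test case---see, e.g., \cite{Oud24}.
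To our knowledge its optimal value for large clouds has not been determined for any $0<p\le2$, so that one cannot tell how good the output of an optimizer is.

Known extremal results are of a different kind.
They give orders of magnitude \cite{CEHM10,Gof11,Sch21}, concern a single bar \cite{BKS17,GM21}, or allow arbitrary flag filtrations \cite{BB25}.
In degree $0$ and for $p=1$ the question is much older than persistence: it asks how long the minimum spanning tree of $n$ points in the unit square can be, and belongs to a family of problems going back to Fejes T\'oth and Few \cite{FT40,Few55}.
Steele and Snyder \cite{SS89} proved that the answer is asymptotic to a constant times $\sqrt n$.
The upper bounds on this constant that we know of, which come from tours or Steiner trees \cite{Few55,CG81,Kar89}, do not match the lower bound given by the triangular lattice.
Finally, optimality of regular tilings is known for various pair potentials \cite{HR80,The06,BDP21} and for the perimeter of partitions \cite{Hal01}.
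Those energies are sums of explicit local terms, whereas persistence depends on a global pairing of simplices.

\paragraph{Contributions and organization of the article.}
We solve the point cloud problem asymptotically in the cases listed in Table~\ref{tab:main}.

\begin{table}[ht]
\centering
\begin{tabular}{lclll}
\toprule
Filtration & Degree & Exponent & Optimal tiling & Constant $\kappa$\\
\midrule
Vietoris-Rips & $0$ & $0<p<2$ & triangular, $k=3$ & $(2/\sqrt3)^{p/2}$\\
Vietoris-Rips & $1$ & $0<p\le 1/2$ & square, $k=4$ & $(\sqrt2-1)^p$\\
\v Cech & $1$ & $0<p\le 2/3$ & triangular, $k=3$ & $2^{1-p/2}\big((2-\sqrt3)/3^{3/4}\big)^p$\\
\v Cech & $1$ & $p=5/6$ & square, $k=4$ & $\big((\sqrt2-1)/2\big)^{5/6}$\\
\v Cech & $1$ & $p=1$ & hexagonal, $k=6$ & $(12\sqrt3)^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{In each row, the maximum of $\sum(d-b)^p$ over $n$ points of the unit square is $(\kappa+o(1))\,n^{1-p/2}$. The vertices of the tiling by regular $k$-gons achieve this value.}
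\label{tab:main}
\end{table}

We first replace the persistence pairing by a fractional one, whose weights are angles in the Delaunay triangulation (Section~\ref{sec:filt}).
This bounds the objective by a sum of local terms and loses nothing on the optimal tilings.
It leads to inequalities that hold for every finite planar set (Section~\ref{sec:bounds}), and that therefore also bound the optimality gap of any computed cloud.
We then deduce the values in Table~\ref{tab:main}, and show that all asymptotically optimal clouds crystallize (Section~\ref{sec:optima}).
In the same section we treat the exponent $p=2$ in degree $1$.
The supremum is $1/\pi$ for the \v Cech filtration, and $4/\pi$ for the Delaunay-Rips (or weak alpha) filtration used in \cite{BG19}.
For the Vietoris-Rips filtration in degree $1$ and $p>1/2$ we do not obtain the exact constant. We determine it within a factor $1.06$ for $p=1$, and within a factor $4/\pi$ for $p=2$, which is the setting of the experiment in \cite{CCGIK20}.

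\section{Filtrations and persistence diagrams in the plane}\label{sec:filt}

In this section, we express the objective in terms of holes, and show that the boundary of every hole carries a total angle of at least $\pi$.

\subsection{Filtrations and functions of persistence}

Let $X\subset\bR^2$ be a set of $n$ points. We write $A(X)$ and $P(X)$ for the area and the perimeter of its convex hull, a segment being counted twice.
The \emph{Vietoris-Rips} filtration assigns to a simplex its diameter, and the \emph{\v Cech} filtration the radius of its smallest enclosing disc.
Homology is taken over any field.
For $p>0$, we consider the sum $\sum(d-b)^p$ over the finite bars $[b,d)$ of a diagram. We denote it by
\begin{itemize}
\item $\Ez_p(X)$ for the Vietoris-Rips diagram in degree $0$;
\item $\ER_p(X)$ and $\EC_p(X)$ for the Vietoris-Rips and \v Cech diagrams in degree $1$.
\end{itemize}
Thus $\Ez_p(X)$ is the sum of the $p$-th powers of the edge lengths of a minimum spanning tree. Its \v Cech analogue is $2^{-p}\Ez_p(X)$.
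The topological loss in the point cloud experiment of \cite{CCGIK20} is $-\ER_2/4$.

For fixed $n$ the diagrams have bounded cardinality, so by the stability theorem \cite{EH10} these three functions are continuous in the points.
To prove upper bounds we may therefore assume that $n\ge3$ and that $X$ is \emph{generic}: no three points are collinear or form a right angle, no four are cocircular, and all distances are distinct.

A generic set has a unique Delaunay triangulation. It has $2n-2-n_0$ triangles, where $n_0$ is the number of hull vertices.
From now on, edges and triangles are those of this triangulation.
We write $|e|$ for the length of an edge, $A_\tau$ for the area of a triangle, and $\angle(\tau,e)$ for the angle of $\tau$ opposite its side $e$.
Open circumdiscs contain no point of $X$, and
\begin{equation}\label{eq:del}
\angle(\tau,e)+\angle(\tau',e)<\pi\qquad\text{whenever $\tau$ and $\tau'$ share the side $e$.}
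\end{equation}
Restricting the two filtrations to the triangulation gives the \emph{Delaunay-Rips} and \emph{Delaunay-\v Cech} filtrations.
At every radius the \v Cech complex collapses onto the Delaunay-\v Cech complex, so they have the same diagrams \cite{BE17}.
For generic $X$, we write $\ED_p(X)$ for the sum associated with the Delaunay-Rips diagram in degree $1$.
The next lemma uses a standard reduction of edges---see, e.g., \cite{CDT25}.

\begin{lemma}\label{lem:delrips}
The Vietoris-Rips and Delaunay-Rips diagrams agree in degree $0$, and $\ER_p\le\ED_p$ for all $p>0$.
\end{lemma}

\begin{proof}
If $xy$ is not a Delaunay edge, then the open disc with diameter $xy$ contains a point $z\in X$.
The segments $xz$ and $zy$ are shorter than $xy$, and the simplex $xyz$ enters the Vietoris-Rips filtration together with $xy$.
By induction on length, every segment of length at most $t$ is homologous at scale $t$ to a path of Delaunay edges of length at most $t$.
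So the inclusion of filtrations is an isomorphism on $H_0$ and a surjection on $H_1$.
A surjection of persistence modules matches the bars of its target injectively with bars of its source that have the same birth and no earlier death \cite{BL15}.
\end{proof}

\subsection{Holes}

Let $v\colon\bR^2\to[0,\infty]$ be one of the following functions.
Either $v$ is the distance to $X$, whose sublevel sets have the \v Cech diagram by the nerve theorem.
Or $v$ is equal to the Delaunay-Rips, or Delaunay-\v Cech, value on each open simplex, and to $\infty$ outside the convex hull.

\begin{definition}
A \emph{hole} at level $t\ge 0$ is a bounded connected component $U$ of $\{v>t\}$. Its \emph{top} is $d(U)=\max_U v$.
\end{definition}

\begin{lemma}\label{lem:holes}
The degree $1$ diagram of the sublevel sets of $v$ satisfies
\[
\sum(d-b)^p=\int_0^\infty\sum_{U\text{ hole at level }t}p\,(d(U)-t)^{p-1}\,dt .
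\]
\end{lemma}

\begin{proof}
By Alexander duality, for $t\le s$ the rank of $H_1(\{v\le t\})\to H_1(\{v\le s\})$ is the number of holes at level $t$ that meet $\{v>s\}$.
So the deaths of the bars containing $t$ are the tops of the holes at level $t$.
It remains to write $(d-b)^p=\int_b^d p(d-t)^{p-1}dt$.
\end{proof}

For the two Delaunay filtrations we identify a hole with its set of triangles.
These have values greater than $t$ and are glued along their sides of value greater than $t$. No such side is a hull edge.

\subsection{Two angle inequalities}

For a set $U$ of triangles, let $\partial U$ be the set of pairs $(\tau,e)$ such that $\tau\in U$ and $e$ is a side of $\tau$ that belongs to no other triangle of $U$.
If $U$ is a hole at level $t$, then $v(e)\le t<v(\tau)$ for all $(\tau,e)\in\partial U$.

\begin{lemma}\label{lem:angles}
Let $U$ be a non-empty set of triangles.
\begin{enumerate}
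\item[(a)] We have $\sum_{(\tau,e)\in\partial U}\angle(\tau,e)\ge\pi$.
\item[(b)] If $U$ contains an acute triangle of circumradius $R$, and $|e|\le 2R$ for all $(\tau,e)\in\partial U$, then $\sum_{(\tau,e)\in\partial U}\arcsin\big(|e|/2R\big)\ge\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given a direction $u$, choose $\tau\in U$ whose circumdisc extends farthest in the direction $u$.
For all but finitely many $u$, the extreme point of this disc lies on the open arc cut off by a side $e$ of $\tau$.
If another triangle $\tau'$ has the side $e$, then by \eqref{eq:del} this arc lies in the open circumdisc of $\tau'$. The choice of $\tau$ then gives $\tau'\notin U$.
Hence $(\tau,e)\in\partial U$.
The directions that select a given pair $(\tau,e)$ have measure at most $2\angle(\tau,e)$, and all directions have measure $2\pi$.

(b) The circumcenter $o$ of the acute triangle is interior to it, so every ray from $o$ meets an edge occurring in $\partial U$.
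The endpoints of such an edge $e$ are at distances $r,r'\ge R$ from $o$. If $e$ is seen from $o$ under the angle $\omega$, then
$|e|^2=(r-r')^2+4rr'\sin^2(\omega/2)\ge4R^2\sin^2(\omega/2)$.
So $\omega\le2\arcsin(|e|/2R)$, and these angles add up to at least $2\pi$.
\end{proof}

Part (a) is a planar form of Rivin's inequality for the dihedral angles of ideal polyhedra \cite{Riv96}, whose consequences for graphs were studied in \cite{DS96}.
The proof above borrows the ordering of circles from Fortune's sweep \cite{For87}.

\section{Sharp bounds on functions of persistence}\label{sec:bounds}

The vertices of a regular $k$-gon of unit area have one \v Cech bar in degree $1$, of length
\[
\mu_k=\frac{1-\sin(\pi/k)}{\sqrt{k\sin(\pi/k)\cos(\pi/k)}} .
\]
This section is devoted to the following inequalities.

\begin{theorem}\label{thm:ineq}
Let $X\subset\bR^2$ have $n$ points, and let $A=A(X)$ and $P=P(X)$.
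\begin{enumerate}
\item $\Ez_1(X)\le\big(2nA/\sqrt3\big)^{1/2}+P/2$.
\item $\ER_p(X)\le(\sqrt2-1)^p\,A^{p/2}\,n^{1-p/2}$ for $0<p\le1/2$.
\item $\EC_p(X)\le\mu_k^p\,A^{p/2}\big(\tfrac{2n}{k-2}\big)^{1-p/2}$ if $k=3$ and $0<p\le\frac23$, if $k=4$ and $p=\frac56$, or if $k=6$ and $p=1$.
\item $\EC_2(X)\le A/\pi$.
\end{enumerate}
\end{theorem}

The first three parts follow one scheme.
We group triangles into disjoint \emph{cells}, a cell $F$ having $m_F$ triangles and area $A_F$.
We bound the objective by a sum $\sum_F\Gamma_F$, plus $P/2$ in part 1, and we prove that
\begin{equation}\label{eq:cell}
\Gamma_F\le\kappa\,A_F^{p/2}\,(m_F/2)^{1-p/2},
\end{equation}
where $\kappa$ is the constant of Table~\ref{tab:main}.
Since $\sum A_F\le A$ and $\sum m_F\le2n$, H\"older's inequality then gives $\sum\Gamma_F\le\kappa A^{p/2}n^{1-p/2}$.

\subsection{Degree zero}\label{sec:zero}

For a triangle $\tau$, set
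\[
w_p(\tau)=\sum_{e\subset\tau}\Big(\frac12-\frac{\angle(\tau,e)}{\pi}\Big)|e|^p,
\qquad
\psi(\tau)=\sum_{e\subset\tau}\frac{\angle(\tau,e)}{\pi}\,\big(\operatorname{diam}\tau-|e|\big).
\]

\begin{lemma}\label{lem:tri}
The following hold.
\begin{enumerate}
\item[(a)] $w_2(\tau)\le2A_\tau/\sqrt3$.
\item[(b)] $w_1(\tau)\le(A_\tau/\sqrt3)^{1/2}$.
\item[(c)] $\psi(\tau)\le0.43\sqrt{A_\tau}$.
\item[(d)] If $\tau$ and $\tau'$ share a side that is the longest side of both and that satisfies \eqref{eq:del}, then $\psi(\tau)+\psi(\tau')\le(\sqrt2-1)\sqrt{A_\tau+A_{\tau'}}$.
\end{enumerate}
If the ratio of the two sides of (b) tends to $1$ along a sequence, then the shape of $\tau$ tends to an equilateral triangle.
If this happens for (d), then the shape of $\tau\cup\tau'$ tends to a square.
\end{lemma}

\begin{proof}
Let $\alpha_1,\alpha_2,\alpha_3$ be the angles of $\tau$. The side opposite $\alpha_1$ has squared length $2A_\tau(\cot\alpha_2+\cot\alpha_3)$, and similarly for the other two. Therefore
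\begin{equation}\label{eq:w2}
w_2(\tau)=\frac{2A_\tau}{\pi}\sum_{i}\alpha_i\cot\alpha_i .
\end{equation}
The function $x\cot x$ is strictly concave on $(0,\pi)$, so the sum is at most $\pi\cot(\pi/3)$. This is (a).
The other statements are proved in Appendix~\ref{app:tri}.
\end{proof}

\begin{proposition}\label{prop:zero}
For generic $X$ and all $p>0$,
\[
\Ez_p(X)\le\sum_\tau w_p(\tau)+\frac12\sum_{e\text{ hull edge}}|e|^p .
\]
\end{proposition}

\begin{proof}
Give each edge the weight $x_e=1-\frac1\pi\sum_{\tau\supset e}\angle(\tau,e)$.
The sum of all weights is the number of edges minus the number of triangles, which is $n-1$.
Let $G_t$ be the graph on $X$ formed by the edges of length at most $t$.
Each bounded face of $G_t$ is a set $U$ of triangles such that all the edges occurring in $\partial U$ belong to $G_t$.
By Lemma~\ref{lem:angles}(a), there are at most $\sum_{|e|\le t}(1-x_e)$ bounded faces.
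Euler's formula now gives
\[
\beta_0(G_t)-1\le n-1-\sum_{|e|\le t}x_e=\sum_{|e|>t}x_e .
\]
By Lemma~\ref{lem:delrips}, the left-hand side counts the finite bars longer than $t$.
Integrating against $pt^{p-1}dt$ yields $\Ez_p\le\sum_e x_e|e|^p$, which is the claim.
\end{proof}

Take single triangles as cells, with $\Gamma_\tau=w_1(\tau)$. Then Lemma~\ref{lem:tri}(b) is \eqref{eq:cell}, and part 1 of Theorem~\ref{thm:ineq} follows.

\begin{remark}
The squared side lengths of a convex polygon in the unit square add up to at most $4$.
So Proposition~\ref{prop:zero} and Lemma~\ref{lem:tri}(a) give $\Ez_2(X)\le2+2/\sqrt3<3.155$ for $X\subset[0,1]^2$.
This improves the bound of about $3.41$ in \cite{A13}. The four corners give $3$.
\end{remark}

\subsection{Vietoris-Rips filtrations in degree one}\label{sec:rips}

By Lemma~\ref{lem:delrips}, it is enough to bound $\ED_p$. Let $p\le1/2$.

\paragraph{Cells.}
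Let every triangle point across its longest side.
If we follow the pointers, diameters increase until we either leave the convex hull or reach two triangles that point to each other.
A cell $F$ consists of such a pair and of all the triangles that lead to it, so $m_F\ge2$.
Let $d_F$ be the length of the common side of the pair.

If a triangle belongs to a hole $U$ at level $t$, then so does the triangle it points to.
Hence every triangle of $U$ lies in a cell $F$ whose pair is in $U$, and $t<d_F\le d(U)$.
In particular, a cell meets at most one hole at each level.

\paragraph{Charging holes to cells.}
Let $W_F(t)$ be the sum of $\angle(\tau,e)/\pi$ over the triangles $\tau\in F$ and their sides $e$ such that $|e|\le t<\operatorname{diam}\tau$.
Then $\int_0^\infty W_F=\psi_F$, where $\psi_F=\sum_{\tau\in F}\psi(\tau)$.
By Lemma~\ref{lem:angles}(a), the numbers $W_F(t)$ of the cells that meet a hole $U$ add up to at least $1$. The same is then true of the numbers $\min(1,W_F(t))$.
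Since $p\le1$ and $d_F\le d(U)$, Lemma~\ref{lem:holes} gives
\[
\ED_p(X)\le\sum_F\int_0^{d_F}\min(1,W_F(t))\,p\,(d_F-t)^{p-1}dt\le\sum_F\psi_F^{\,p}.
\]
For the second inequality, note that $p(d_F-t)^{p-1}$ increases with $t$. Among weights with values in $[0,1]$ and given integral, the best one is thus the indicator of an interval ending at $d_F$.

\paragraph{The bound for one cell.}
Set $\Gamma_F=\psi_F^p$. We claim that
\begin{equation}\label{eq:ripscell}
\psi_F\le(\sqrt2-1)\,(m_F/2)^{3/2}\sqrt{A_F}.
\end{equation}
For $m_F=2$ this is Lemma~\ref{lem:tri}(d).
For $m_F\ge3$, Lemma~\ref{lem:tri}(c) and the Cauchy-Schwarz inequality give $\psi_F\le0.43\sqrt{m_FA_F}$.
As $3(\sqrt2-1)/2^{3/2}>0.439$, inequality \eqref{eq:ripscell} then holds even with an extra factor $0.98$ on its right-hand side.
Finally $3p/2\le1-p/2$, so \eqref{eq:ripscell} implies \eqref{eq:cell}. This proves part 2 of Theorem~\ref{thm:ineq}.

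\subsection{\v Cech filtrations in degree one}\label{sec:cech}

We use the Delaunay-\v Cech filtration $v$.
The value of an edge is $|e|/2$, that of an acute triangle is its circumradius, and that of an obtuse triangle is half of its longest side.
Until the last paragraph of this subsection, $2/3\le p\le1$.

\paragraph{Cells.}
Call the longest side of an obtuse triangle its \emph{base}, and let the triangle point across it.
By \eqref{eq:del}, the triangle that it points to, if any, has an acute angle opposite this side and a larger circumradius.
So the pointers lead either out of the convex hull or to an acute triangle.
A cell $F$ consists of an acute triangle, its \emph{root}, and of all the triangles that lead to it.
These are the two-dimensional cells of the flow complex \cite{GJ08}.
Let $R_F$ be the circumradius of the root.

An \emph{outer pair} of $F$ is a pair $(\tau,e)$, where $\tau\in F$ and $e$ is a side of $\tau$ other than its base. The root has three outer pairs and every other triangle has two.
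An outer pair is a \emph{leaf} if no triangle points to $\tau$ across $e$. There are $m_F+2$ leaves.
For a side $e$ of a triangle of $F$, we set
\[
\theta_e=\arcsin\big(|e|/2R_F\big)\in(0,\pi/2).
\]
This angle depends on $F$, which will be clear from the context.

\paragraph{Charging holes to cells.}
Let $U$ be a hole at level $t$. An obtuse triangle has the same value as its base, so $U$ is closed under pointers.
Hence each triangle of $U$ lies in a cell $F$ whose root is in $U$, we have $t<R_F\le d(U)$, and $d(U)$ is the circumradius of one of these roots.
Moreover, all the pairs in $\partial U$ are outer pairs.
Lemma~\ref{lem:angles}(b) with $R=d(U)$ gives $\sum_{(\tau,e)\in\partial U}\theta_e\ge\pi$.
Since $p\le1$, Lemma~\ref{lem:holes} yields $\EC_p(X)\le\sum_F\Gamma_F$, where
\begin{equation}\label{eq:gamma}
\Gamma_F=\sum_{(\tau,e)\text{ outer pair of }F}\frac{\theta_e}{\pi}\int_{|e|/2}^{v(\tau)}p\,(R_F-t)^{p-1}dt .
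\end{equation}

\paragraph{Comparison with inscribed polygons.}
Both sides of \eqref{eq:cell} are homogeneous of degree $p$, so we fix a cell and assume that $R_F=1$.
Write $s(\theta)=\sin\theta\cos\theta$.
For an obtuse triangle $\tau\in F$, let $\theta$ be the angle attached to its base and $\theta_1,\theta_2$ those attached to its other sides. Set
\[
h_\tau=\sin\theta=v(\tau),\qquad \varepsilon_\tau=\theta_1+\theta_2-\theta .
\]

\begin{lemma}\label{lem:area}
We have $\varepsilon_\tau\ge0$ and $A_\tau\ge s(\theta_1)+s(\theta_2)-s(\theta)-\varepsilon_\tau(1-h_\tau)$.
Moreover, there is an obtuse triangle of circumradius $1$, with the same base as $\tau$, whose side lengths differ from those of $\tau$ by at most $2\varepsilon_\tau$.
\end{lemma}

\begin{proof}
Keep the base fixed and let the apex move along its altitude, at height $y$.
As $y$ decreases to $0$, the triangle stays obtuse and its circumradius increases to infinity. So the circumradius equals $1$ at some height $y_0$ below that of $\tau$.
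At $y_0$ the angles at the base are $\theta_1$ and $\theta_2$, we have $\theta=\theta_1+\theta_2$, and the area is $s(\theta_1)+s(\theta_2)-s(\theta)$.
Thus both inequalities are equalities at $y_0$.

Now let $y$ increase from $y_0$, and write $h=h_\tau$ and $h_i=\sin\theta_i$.
Then $0<dh_i/dy\le1/2$. So $\theta_1$ and $\theta_2$ increase, and $\varepsilon_\tau$ is the sum of their increments. This proves the first and the last claim.
The derivative of the area is $h$. The derivative of its claimed lower bound is
\[
\sum_{i=1,2}(\cos2\theta_i-1+h)\frac{d\theta_i}{dy}
=\sum_{i=1,2}\frac{h-2h_i^2}{\cos\theta_i}\,\frac{dh_i}{dy}\le h,
\]
because $h-2h_i^2\le h(1-h_i^2)\le h\cos\theta_i$.
\end{proof}

Let
\[
S=\sum_{\text{leaves}}s(\theta_e),\qquad
G=\sum_{\text{leaves}}\theta_e(1-\sin\theta_e)^p,\qquad
D=\sum_{\tau\text{ obtuse}}\varepsilon_\tau(1-h_\tau).
\]
The three angles $\theta_e$ of the root add up to $\pi$, and its area is the sum of the three numbers $s(\theta_e)$.
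Summing Lemma~\ref{lem:area} over the cell, the terms of the bases cancel, and we obtain
\begin{equation}\label{eq:sums}
\sum_{\text{leaves}}\theta_e=\pi+\sum_{\tau\text{ obtuse}}\varepsilon_\tau\ge\pi,\qquad A_F\ge S-D .
\end{equation}
Evaluating the integrals in \eqref{eq:gamma} gives in the same way
\[
\pi\Gamma_F=G-\sum_{\tau\text{ obtuse}}\varepsilon_\tau(1-h_\tau)^p\le G-D .
\]
Next, $G\le S$, because $\theta(1-z)^{2/3}\le s(\theta)$ for $z=\sin\theta$.
Indeed, for $z\le4/5$ we have $(1-z)(1+z)^3\ge1$, that is, $(1-z)^{2/3}\le\cos^2\theta$, and $\theta\le\tan\theta$.
For $z\ge4/5$ we have $\theta\le\pi z/2$ and $\frac\pi2(1-z)^{1/6}<1.21<(1+z)^{1/2}$.

It follows that $0\le\pi\Gamma_F\le G(1-D/S)$, and $1-D/S\le\min(1,A_F/S)\le(A_F/S)^{p/2}$.
Applying H\"older's inequality to $G$, we arrive at
\begin{equation}\label{eq:holder}
\Gamma_F\le A_F^{p/2}\Big(\sum_{\text{leaves}}H(\theta_e)\Big)^{1-p/2},
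\qquad
H(\theta)=\left(\frac{\theta\,(1-\sin\theta)^p}{\pi\,s(\theta)^{p/2}}\right)^{2/(2-p)} .
\end{equation}

\paragraph{The best inscribed polygon.}
What remains is an inequality about one function of one variable.

\begin{lemma}\label{lem:H}
Let $(p,k)$ be $(\frac23,3)$, $(\frac56,4)$ or $(1,6)$.
Let $m\ge1$, and let $\theta_1,\dots,\theta_{m+2}\in(0,\pi/2)$ have sum at least $\pi$. Then
\[
\sum_l H(\theta_l)\le\frac{km}{k-2}\,H(\pi/k).
\]
If the ratio of the two sides tends to $1$ along a sequence of tuples, then, up to order, a subsequence converges either to $k$ copies of $\pi/k$ or, for $k$ even, to $k/2$ copies of $\pi/k$ together with one $\pi/2$.
\end{lemma}

\begin{proof}
This is proved in Appendix~\ref{app:H}.
\end{proof}

Since $(kH(\pi/k))^{1-p/2}=\mu_k^p$, Lemma~\ref{lem:H} together with \eqref{eq:sums} and \eqref{eq:holder} gives \eqref{eq:cell} with $\kappa=\mu_k^p(2/(k-2))^{1-p/2}$, which is the value in Table~\ref{tab:main}.
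This proves part 3 of Theorem~\ref{thm:ineq} for $p\in\{\frac23,\frac56,1\}$.
There are at most $2n$ bars, each being killed by a triangle. So the case $p<2/3$ follows from H\"older's inequality in the form
\begin{equation}\label{eq:interp}
\EC_p\le(2n)^{1-3p/2}\,(\EC_{2/3})^{3p/2}.
\end{equation}

\subsection{Squared lifetimes}

Part 4 of Theorem~\ref{thm:ineq} comes from integrating over level sets, an idea used for barcodes of smooth functions in, e.g., \cite{PPS19}.
Let $v$ be the distance to $X$.
Every hole lies in the convex hull, since from any point outside it $v$ increases to infinity along some ray.
A hole $U$ at level $t>0$ contains an open disc of radius $d(U)-t$.
The nearest-point projection onto the closure of this disc is $1$-Lipschitz and maps the topological boundary of $U$ onto the circle.
So this boundary has length at least $2\pi(d(U)-t)$.
The boundaries of the holes are finite unions of circular arcs in $\{v=t\}$, and two of them share only finitely many points.
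As $|\nabla v|=1$ almost everywhere, the coarea formula and Lemma~\ref{lem:holes} give
\[
A(X)\ge\int_0^\infty\sum_U2\pi\,(d(U)-t)\,dt=\pi\,\EC_2(X).
\]
This completes the proof of Theorem~\ref{thm:ineq}.
For $p\ge1$, the \v Cech bounds transfer to the other two filtrations.

\begin{proposition}\label{prop:compare}
For generic $X$ and $p\ge1$, we have $\ER_p(X)\le\ED_p(X)\le2^p\EC_p(X)$.
\end{proposition}

\begin{proof}
Let $U$ be a Delaunay-Rips hole at level $t$.
Its longest edge has length $d(U)$ and is the longest side of two triangles of $U$. By \eqref{eq:del}, one of them is acute.
Its circumcenter lies in $U$, at distance at least $d(U)/2$ from $X$.
The topological boundary of $U$ is within distance $t/2$ of $X$.
So $U$ contains a hole of the distance function at level $t/2$, whose top is at least $d(U)/2$.
We conclude with Lemmas~\ref{lem:holes} and~\ref{lem:delrips}.
\end{proof}

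\section{Global optima of point cloud optimization}\label{sec:optima}

We now return to clouds in the unit square $Q=[0,1]^2$.

\subsection{Crystallization}

Fix a row of Table~\ref{tab:main}, with its function $E_p$, its integer $k$ and its constant $\kappa$.
Let $a_n$ be the side of a regular $k$-gon of area $(k-2)/(2n)$. The edge-to-edge tiling by such polygons has $n$ vertices per unit area.
We say that sets $Z_n$ \emph{converge locally} to $Z$ if every point of $Z$ is a limit of points $z_n\in Z_n$, and every accumulation point of a sequence $z_n\in Z_n$ lies in $Z$.

\begin{theorem}\label{thm:main}
In each of the cases of Table~\ref{tab:main}, the following hold as $n\to\infty$.
\begin{enumerate}
\item The maximum of $E_p$ over the subsets of $Q$ with at most $n$ points is $(\kappa+o(1))\,n^{1-p/2}$.
\item Let $X_n\subset Q$ have at most $n$ points and satisfy $E_p(X_n)=(\kappa+o(1))\,n^{1-p/2}$.
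Then there are subsets $X_n'\subseteq X_n$ of size $n-o(n)$ with the following property.
For any choice of $x_n\in X_n'$, every subsequence of $(X_n-x_n)/a_n$ has a further subsequence that converges locally to the vertex set of an edge-to-edge tiling of the plane by regular $k$-gons of side $1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
For the lower bound, let $X$ be the set of vertices in $Q$ of a regular tiling, taken parallel to the axes if $k=4$. We choose its side $a=(1+o(1))a_n$ so that $X$ has at most $n$ points.
Then $X$ has $n-o(n)$ points, and $Q$ contains $2n/(k-2)-o(n)$ whole tiles.
In degree $0$, every finite bar has length at least $a$.
For the \v Cech filtration, each whole tile, of circumradius $R$, contains a hole with top $R$ at every level in $[a/2,R)$. By Lemma~\ref{lem:holes} it contributes $(R-a/2)^p$.
For the Vietoris-Rips filtration of the square grid, the complex is the grid graph at scales in $[a,\sqrt2a)$, and each tile gives a bar $[a,\sqrt2a)$.
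In every case $E_p(X)\ge(\kappa-o(1))n^{1-p/2}$.

In degree $1$, the upper bound is Theorem~\ref{thm:ineq}.
In degree $0$ with $p\le1$, it follows from Theorem~\ref{thm:ineq} and
\begin{equation}\label{eq:interp0}
\Ez_p\le n^{1-p}(\Ez_1)^p .
\end{equation}
Let $1<p<2$ and let $X\subset Q$ be generic.
Add to $X$ a set $B$ of $O(\sqrt n)$ points just outside $Q$, so that $Y=X\cup B$ is generic, and so that $B$ is the vertex set of a convex polygon containing $Q$, with sides $O(n^{-1/2})$ and area $1+o(1)$.
Proposition~\ref{prop:zero} and Lemma~\ref{lem:tri}(a) give
\begin{equation}\label{eq:pad}
\Ez_2(Y)\le2/\sqrt3+o(1),\qquad\text{hence}\qquad
\Ez_p(Y)\le|Y|^{1-p/2}\,\Ez_2(Y)^{p/2}\le(\kappa+o(1))n^{1-p/2}.
\end{equation}
A component of $X$ at scale $t\le\sqrt2$ is also a component of $Y$, unless it has a point within $t$ of $\partial Q$.
Points in different components are more than $t$ apart, so there are $O(1/t)$ such exceptions.
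Therefore $\Ez_p(X)\le\Ez_p(Y)+O\big(\int_0^{\sqrt2}t^{p-2}dt\big)=\Ez_p(Y)+O(1)$.
\end{proof}

\begin{proof}[Proof of part 2]
After a perturbation much smaller than $a_n$, we may assume that $X_n$ is generic.

\emph{Reduction to the exponents for which \eqref{eq:cell} was proved.}
By \eqref{eq:interp} and \eqref{eq:interp0}, a sequence that is asymptotically optimal for $\EC_p$ with $p<2/3$, or for $\Ez_p$ with $p<1$, is also asymptotically optimal for $\EC_{2/3}$, or for $\Ez_1$.
For $\Ez_p$ with $1<p<2$, we replace $X_n$ by the set $Y$ above.
By \eqref{eq:pad} and $\Ez_p\le(\Ez_1)^{2-p}(\Ez_2)^{p-1}$, this set is asymptotically optimal for $\Ez_1$.
The argument below only uses that there are at most $n+o(n)$ points, and that the hull has area at most $1+o(1)$ and bounded perimeter.
It discards the points near hull vertices, so the set $B$ does not affect its conclusion.

\emph{Most cells are nearly extremal.}
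Let $\eta_F\le1$ be the ratio of the two sides of \eqref{eq:cell}, and let $z_F=2nA_F/m_F$. Then
\[
1-o(1)\le\sum_F\frac{m_F}{2n}\,\eta_F\,z_F^{p/2}\le\sum_F\frac{m_F}{2n}\Big(1-\frac p2+\frac p2z_F\Big)\le1+o(1).
\]
It follows that $\sum m_F=2n-o(n)$.
For $z\ge0$ and $\eta\le1$, the function $1-\frac p2+\frac p2z-\eta z^{p/2}$ is non-negative, and it is bounded away from $0$ outside any neighborhood of $(\eta,z)=(1,1)$.
So there is a family of cells, which we call \emph{good}, that contains all but $o(n)$ triangles and on which $\eta_F\to1$ and $z_F\to1$ uniformly.

\emph{The shape of good cells.}
In degree $0$, good cells tend to equilateral triangles by Lemma~\ref{lem:tri}.
For the Vietoris-Rips filtration in degree $1$, cells with $m_F\ge3$ have $\eta_F\le0.98^p$. So good cells tend to squares, by the same lemma.
For the \v Cech filtration, Lemma~\ref{lem:H} gives the limits of the angles of the leaves, and \eqref{eq:sums} then shows that all the $\varepsilon_\tau$ tend to $0$.
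We apply the last claim of Lemma~\ref{lem:area} inductively, starting from the root. It shows that, after scaling to $R_F=1$, all the vertices of the cell approach the circumcircle of the root.
So good cells tend to regular $k$-gons or, for $k$ even, to halves of regular $k$-gons cut along a diameter.
A half has half of the area and half of the triangles of a whole polygon.
In all cases, $z_F\to1$ means that the $k$-gon has side $(1+o(1))a_n$.

\emph{Conclusion.}
Since there are $2n-o(n)$ triangles, there are $n-o(n)$ points, of which $o(n)$ are hull vertices.
Call a point \emph{bad} if it is a hull vertex, or a vertex of a triangle outside the good cells. There are $o(n)$ bad points.
The angles of good cells are bounded below, so the graph formed by their sides has bounded degree.
If $N_n\to\infty$ slowly enough, only $o(n)$ points are within $N_n$ steps of a bad point in this graph. Let $X_n'$ be the set of all other points.

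For $x_n\in X_n'$, good cells cover a ball around $x_n$ whose radius, divided by $a_n$, tends to infinity. They meet edge to edge, and the points of $X_n$ in this ball are their vertices.
Along a subsequence, the rescaled cells converge to an edge-to-edge tiling of the plane by regular $k$-gons of side $1$ and their halves.
The cut side of a half has length $\sqrt2$ or $2$, so it can only be shared with another half, and the two form a whole $k$-gon.
\end{proof}

\subsection{Squared lifetimes and disc packings}

For $p=2$ the objective stays bounded as $n$ grows, and its supremum is approached by clouds with holes of many different sizes.

\begin{theorem}\label{thm:two}
Over finite subsets $X$ of $Q$, assumed generic in the case of $\ED_2$,
\[
\sup_X\EC_2(X)=\frac1\pi,\qquad \sup_X\ED_2(X)=\frac4\pi,\qquad 1\le\sup_X\ER_2(X)\le\frac4\pi .
\]
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:ineq} and Proposition~\ref{prop:compare}.
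By Vitali's covering theorem, the interior of $Q$ contains finitely many disjoint closed discs, of radii $r_i$, such that $\pi\sum r_i^2$ is as close to $1$ as we wish.
Let $X$ consist of the vertices of inscribed regular polygons, each with an even number of sides of length at most $\delta$.
At each level in $[\delta/2,r_i)$, the $i$-th polygon encloses a hole of the distance function with top at least $r_i$.
So $\EC_2(X)\ge\sum(r_i-\delta/2)^2$ for small $\delta$.

Now push two opposite vertices of each polygon slightly inwards, and then perturb $X$ by much less to make it generic.
For small $\delta$, the sides of the polygons and the segments joining the pushed vertices have empty diametral discs, so they are Delaunay edges.
The $i$-th polygon then encloses a Delaunay-Rips hole whose top is nearly $2r_i$, at all levels from $2\delta$ up to this top.
So $\ED_2$ comes arbitrarily close to $4\sum r_i^2$.

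Finally, let $X$ be a fine sample of $\partial Q$.
A simplex of diameter less than $1$ cannot have vertices on two opposite sides of $Q$, so its convex hull avoids the center of $Q$.
The winding number around the center thus shows that the boundary cycle survives at all scales below $1$.
This gives a bar of length arbitrarily close to $1$.
\end{proof}

The square grid, Proposition~\ref{prop:compare} and part 3 of Theorem~\ref{thm:ineq} also locate the largest Vietoris-Rips total persistence within $6\%$.

\begin{corollary}
The maximum of $\ER_1$ over the subsets of $Q$ with at most $n$ points is at least $(\sqrt2-1-o(1))\sqrt n$ and at most $3^{-3/4}\sqrt n$. Here $\sqrt2-1=0.414\ldots$ and $3^{-3/4}=0.438\ldots$
\end{corollary}

\section{Conclusion}

We computed, to leading order, the global maxima of several persistence-based functions of planar point clouds, and showed that their near-maximizers are locally regular tilings.
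These values give exact targets against which optimizers can be measured.
They also show that the exponent in a loss is a real modeling choice: for the \v Cech filtration, the exponents $2/3$, $5/6$ and $1$ select three different tilings.

The exact Vietoris-Rips constants in degree $1$ remain open for $1/2<p\le2$.
We expect the square lattice to be optimal for $p=1$, but a proof cell by cell would be delicate, since an isolated regular heptagon is only about $0.1\%$ less efficient than a square.
Other natural questions concern the remaining \v Cech exponents, higher dimensions, and how close gradient methods started at random come to these optima.

\appendix

\section{Proof of Lemma~\ref{lem:tri}}\label{app:tri}

Let $\tau$ have angles $\alpha\le\beta\le\gamma$, opposite sides $a\le b\le c$, and circumradius $R$. Set $\sigma=(\alpha+\beta)/2\le\pi/3$.

\paragraph{Reduction to isosceles triangles.}
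We claim that, for fixed $\sigma$, the ratio $\psi(\tau)/\sqrt{A_\tau}$ is largest when $\alpha=\beta$, and only then.
Write $\operatorname{sinc}x=\sin x/x$. From $c-a=4R\sin(\beta/2)\cos(\alpha+\beta/2)$ and the analogous formula for $c-b$, we get
\[
\pi\psi(\tau)=2R\alpha\beta\Big[\operatorname{sinc}\tfrac\beta2\,\cos\big(\alpha+\tfrac\beta2\big)+\operatorname{sinc}\tfrac\alpha2\,\cos\big(\beta+\tfrac\alpha2\big)\Big].
\]
Here $\operatorname{sinc}\frac\beta2\le\operatorname{sinc}\frac\alpha2$ and $\alpha+\frac\beta2\le\beta+\frac\alpha2\le\frac\pi2$.
By Chebyshev's sum inequality and the concavity of $\operatorname{sinc}$ and $\cos$ on $[0,\pi/2]$, the bracket is at most $2\operatorname{sinc}\frac\sigma2\cos\frac{3\sigma}2$, which is its value for $\alpha=\beta$.

Since $A_\tau=2R^2\sin\alpha\sin\beta\sin2\sigma$, it remains to see that $\alpha^2\beta^2/(\sin\alpha\sin\beta)$ decreases strictly with $\delta=(\beta-\alpha)/2$.
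Its logarithmic derivative in $\delta$ is $g(\beta)-g(\alpha)$, where $g(x)=2/x-\cot x$.
The function $g$ is convex, because $1/x-\cot x$ has non-negative Taylor coefficients, and $g(\pi/3)>1.33>g(\pi/2)$.
As $\alpha\le\pi/3$, convexity gives first $g(\alpha)>g(\pi/2)$, and then $g(\beta)<g(\alpha)$ for $\alpha<\beta\le\pi/2$.
This proves the claim. Computing the isosceles case, we obtain
\begin{equation}\label{eq:r}
\psi(\tau)\le r(\sigma)\sqrt{A_\tau},\qquad r(\sigma)=\frac{2\sigma(2\cos\sigma-1)}{\pi\sqrt{\sin\sigma\cos\sigma}} .
\end{equation}

\paragraph{Proof of (b).}
If $\tau$ is not obtuse, the three weights in $w_1$ are non-negative and add up to $1/2$.
So $w_1^2\le w_2/2\le A_\tau/\sqrt3$. By \eqref{eq:w2} and strict concavity, near equality forces all the angles to be near $\pi/3$.

Let $\tau$ be obtuse, so that $\sigma<\pi/4$. We have $w_1=\frac12(a+b-c)+\psi$ and
\[
\tfrac14(a+b-c)^2=A_\tau\tan\sigma\,\tan\tfrac\alpha2\tan\tfrac\beta2,\qquad
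\tan\tfrac\alpha2\tan\tfrac\beta2=\frac{\cos\delta-\cos\sigma}{\cos\delta+\cos\sigma}.
\]
So, for fixed $\sigma$, the ratio $w_1/\sqrt{A_\tau}$ is also largest when $\alpha=\beta$.
For $a=b=1$ we have $A_\tau=\sin\sigma\cos\sigma\le1/2$. Using $2\sigma/\pi\le\sin\sigma/\sqrt2$, we get
\[
w_1=1-\cos\sigma+\frac{2\sigma}\pi(2\cos\sigma-1)\le\sin\sigma\Big(\tan\frac\sigma2+\frac{2\cos\sigma-1}{\sqrt2}\Big)\le\sin\sigma\cos\sigma .
\]
The last step holds because $\tan\frac\sigma2+(\sqrt2-1)\cos\sigma$ increases on $[0,\pi/4]$ up to the value $1/\sqrt2$.
Thus $w_1\le(A_\tau/2)^{1/2}$ for all obtuse triangles, which is smaller than the bound in (b) by a fixed factor.

\paragraph{Proof of (c).}
Using $\sigma\le\tan\sigma$ and $0\le2\cos\sigma-1\le\cos^2\sigma$, we find
\[
\pi^2r(\sigma)^2\le4(2\sin\sigma-\tan\sigma)\le4(2^{2/3}-1)^{3/2}<1.81<(0.43\pi)^2 .
\]

\paragraph{Proof of (d).}
Let $\sigma\le\sigma'$ be the parameters of the two triangles. By \eqref{eq:del}, $\sigma+\sigma'>\pi/2$.
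Put $c_0=\sqrt2-1$. By \eqref{eq:r} and the Cauchy-Schwarz inequality, it suffices to prove
\begin{equation}\label{eq:rr}
r(\sigma)^2+r(\sigma')^2\le c_0^2=2r(\pi/4)^2 .
\end{equation}
On $[\pi/4,\pi/3)$ we have
\[
(\log r)'=\frac1\sigma-\frac{2\sin\sigma}{2\cos\sigma-1}-\cot2\sigma<1.28-3.41+0.58<0 .
\]
This settles the case $\sigma\ge\pi/4$. Otherwise $\sigma=\pi/4-x$ with $0<x\le\pi/12$, and we may decrease $\sigma'$ to $\pi/4+x$.
With $\omega=\pi/4$, $u=\sqrt2\cos x-1$ and $y=\sqrt2\sin x$, inequality \eqref{eq:rr} becomes
\[
(\omega u-xy)^2+(\omega y-xu)^2\le\omega^2c_0^2\cos2x .
\]
In this range $x^2<0.069$, $1-\cos x\ge0.497x^2$, $0.988x\le\sin x\le x$ and $0.366\le u\le c_0$. Therefore
\[
0\le\omega u-xy\le\omega c_0-1.9x^2,\qquad0\le\omega y-xu\le0.75x .
\]
As $\omega c_0=0.3253\ldots$, the left-hand side is at most $\omega^2c_0^2-0.42x^2$, while the right-hand side is at least $\omega^2c_0^2-0.22x^2$.

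This proves \eqref{eq:rr}, and shows that near equality in (d) forces $\sigma,\sigma'\to\pi/4$.
The Cauchy-Schwarz step then forces $A_\tau/A_{\tau'}\to1$, so both triangles are nearly extremal in \eqref{eq:r}.
The ratio $\psi/\sqrt{A_\tau}$ is continuous in the angles and tends to $0$ as $\alpha\to0$.
Hence both triangles tend to right isosceles triangles, and their union tends to a square. \qed

\section{Proof of Lemma~\ref{lem:H}}\label{app:H}

The function $H$ extends continuously by $0$ at $0$ and at $\pi/2$.
Let $q=2/(2-p)$ and $\rho=-(\log H)'$. Then
\[
\rho(\theta)=q\Big[\frac{p\cos\theta}{1-\sin\theta}+p\cot2\theta-\frac1\theta\Big],\qquad
\rho'(\theta)=q\Big[\frac1{\theta^2}-\frac{p}{2\sin^2\theta}+\frac{p\,(1+2\sin\theta)}{2\cos^2\theta}\Big].
\]

\paragraph{Log-concavity.}
From $\sin^{-2}\theta\le1+\theta^{-2}$ and $2/3\le p\le1$ we get
\[
\frac1q\Big(\rho'(\theta)-\frac1{\cos^2\theta}\Big)\ge\frac12\Big(\frac1{\theta^2}-1\Big)+\frac{2\sin\theta-1}{3\cos^2\theta}>0 .
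\]
Indeed, for $\theta\le\pi/6$ the two terms exceed $1.3$ and $-0.5$.
For $\pi/6<\theta<1$ both are positive.
For $\theta\ge1$ they exceed $-0.5$ and $0.7$.
Since $\cos\theta\le\pi/2-\theta$, it follows that
\begin{equation}\label{eq:logconc}
H(\theta)/(\xi-\theta)\ \text{ is strictly log-concave on }(0,\pi/2)\text{ for every }\xi\ge\pi/2 .
\end{equation}

\paragraph{The tangent at $\pi/k$.}
Write this tangent to $H$ as $\lambda(\xi-\theta)$, where $\lambda=\rho(\pi/k)H(\pi/k)$ and $\xi=\pi/k+1/\rho(\pi/k)$. The values are
\[
\begin{array}{c|ccc}
(p,k)&(2/3,3)&(5/6,4)&(1,6)\\\hline
\rho(\pi/k)&1.722\ldots&1.2661\ldots&0.7990\ldots\\
\xi&1.627\ldots&1.5751\ldots&1.775\ldots
\end{array}
\]
In each case $\zeta=\xi-\pi/2$ is positive.
The quotient in \eqref{eq:logconc} is stationary at $\pi/k$, so
\begin{equation}\label{eq:small}
H(\theta)\le\lambda(\xi-\theta)\quad\text{on }[0,\pi/2],\text{ with equality only at }\pi/k .
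\end{equation}

\paragraph{Large angles.}
Set $\theta_*=\pi/3$ for $k=4$ and $\theta_*=7/8$ for $k=6$.
Call an angle \emph{large} if it is at least $\theta_*$, and \emph{small} otherwise. For $k=3$, all angles are called small.
Let $K(\theta)=H(\theta)/(\pi/2-\theta)$. Then $K(\pi/k)>\lambda$, because $\zeta>0$.
On the other hand, $K(\theta_*)<\lambda$:
\begin{itemize}
\item for $k=4$, $K(\pi/3)/K(\pi/4)=2(\mu_3/\mu_4)^{10/7}<0.9$, while $\lambda/K(\pi/4)=\frac\pi4\rho(\frac\pi4)>0.99$;
\item for $k=6$, $K(7/8)<0.0123$, while $\lambda>0.0128$.
\end{itemize}
As $K$ is log-concave by \eqref{eq:logconc}, we conclude that
\begin{equation}\label{eq:large}
H(\theta)\le\lambda(\pi/2-\theta)\quad\text{on }[\theta_*,\pi/2],\text{ with equality only at }\pi/2 .
\end{equation}

\paragraph{The main case.}
Suppose that the tuple has $i$ small and $j$ large angles, so that $i+j=m+2$.
By \eqref{eq:small}, \eqref{eq:large} and $\sum\theta_l\ge\pi$,
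\[
\sum_lH(\theta_l)\le\lambda\Big(\frac{m\pi}2+i\zeta\Big),\qquad\text{whereas}\qquad
\frac{km}{k-2}H(\pi/k)=\lambda\Big(\frac{m\pi}2+\frac{km}{k-2}\,\zeta\Big).
\]
So the inequality holds as soon as $i\le km/(k-2)$, that is, $2i+jk\ge2k$.
For $k=3$ this is always true.
For $k=4$ it fails only for $(i,j)=(3,0)$, which cannot occur since three small angles add up to less than $\pi$.
For $k=6$ the pair $(3,0)$ is excluded for the same reason, and the pairs $(5,0)$, $(4,0)$ and $(2,1)$ remain.

\paragraph{The three remaining cases.}
Here $p=1$. The tangent to $H$ at $\pi/5$ is $\lambda'(\xi'-\theta)$, with $\lambda'=0.01989\ldots$ and $\xi'=1.3467\ldots$
We claim that $\rho'(\theta)>(\xi'-\theta)^{-2}$ on $(0,7/8]$. We have
\[
\rho'(\theta)\ge\frac1{\theta^2}-1+\frac{1+2\sin\theta}{\cos^2\theta}.
\]
For $\theta\le3/4$ this is at least $\theta^{-2}+2\theta\ge3$, while $(\xi'-\theta)^{-2}<2.9$.
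For $3/4\le\theta\le7/8$ it is at least $(8/7)^2-1+4.4>4.7$, while $(\xi'-\theta)^{-2}<4.5$.
So $H(\theta)/(\xi'-\theta)$ is log-concave on $(0,7/8]$, and small angles satisfy $H(\theta)\le\lambda'(\xi'-\theta)$.
Since $\lambda<\lambda'$, large angles satisfy $H(\theta)\le\lambda'(\pi/2-\theta)$.
Hence $\sum_l H(\theta_l)\le\lambda'(i\xi'+j\pi/2-\pi)$, and we compare:
\[
\begin{array}{c|ccc}
(i,j)&(5,0)&(4,0)&(2,1)\\\hline
\lambda'(i\xi'+j\pi/2-\pi)&<0.0716&<0.0448&<0.0224\\
\frac32\,m\,H(\pi/6)=m/(24\sqrt3)&>0.0721&>0.0481&>0.0240
\end{array}
\]
This proves the inequality in all cases.

\paragraph{Near equality.}
In the last three cases the ratio of the two sides is bounded away from $1$.
This is also true, uniformly, when $2i+jk>2k$, because then $i/m<k/(k-2)$ and $i/m\le1+2/m$.
So, if the ratio tends to $1$, then eventually $2i+jk=2k$.
Since $i+j\ge3$, this means that $(i,j)=(k,0)$ or $(i,j)=(k/2,1)$.
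The equality cases of \eqref{eq:small} and \eqref{eq:large} then force the small angles to tend to $\pi/k$, and the large one to $\pi/2$. \qed

\end{document}
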